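\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=25truemm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{lemma*}{Lemma}
\renewcommand{\thesubsection}{\arabic{subsection}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A critical exponent for convergence of social learning\\ with complex contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under complex contagion, a behavior of frequency $x$ is considered for imitation with probability $x^{\gamma}$. An exponent $0<\gamma<1$ favors rare behaviors, and it damps the cycles of Rock-Paper-Scissors. We ask how small $\gamma$ must be to guarantee that a population reaches equilibrium. We study the deterministic limit of the Chiba-Okabe--Plotkin model, at arbitrary strength of selection, in contractive games, a class that includes all symmetric zero-sum games. In these games the interior equilibrium is always unique and locally stable. Its global stability, however, depends on the number $m$ of strategies. For $m\le 3$ it attracts every interior state. For $m\ge5$ it does so in every contractive game if and only if $\gamma\le 1/(m-1)$. Above this value there are games with nonlinear payoffs that have a stable limit cycle. Pairwise zero-sum games come close to the same threshold: for $m\ge4$ and $\gamma>1/(m-2)$, some of them oscillate forever under strong selection, from an open set of initial states. For $m=4$ we prove convergence when $\gamma\le1/3$, and the range $1/3<\gamma\le1/2$ remains open. No fixed degree of anti-conformity guarantees equilibrium for every number of strategies.
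\end{abstract}

\section*{Introduction}

Whether a person copies a behavior depends both on how well it pays and on how common it is. Chiba-Okabe and Plotkin \cite{COP} joined these two influences in one model, by adding payoff-biased imitation to the complex contagion of \cite{VLP}. An exponent $\gamma$ controls the effect of frequency, and values $\gamma<1$ act as anti-conformity. In their examples with three strategies, anti-conformity draws the population to a single mixed state. In particular, it turns the neutral cycles of Rock-Paper-Scissors into inward spirals.

It is tempting to expect the same of every zero-sum game, and more generally of every \emph{contractive} (or stable) game \cite{HS09}. Payoffs in such games never push the replicator dynamics away from equilibrium, and anti-conformity adds a restoring force. Here we ask whether this expectation is right. How much anti-conformity is needed to guarantee convergence?

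The closest results concern $\gamma=0$, where frequency plays no role and the model becomes the logit dynamic. That dynamic converges in every contractive game, with any number of strategies \cite{H00,HS07,HS09}; see \cite{CC} for a recent account and extensions. The proof uses a Lyapunov function that measures the gain available to revising individuals. Zusai \cite{Z} has explained why functions of this kind need not decrease under imitation. For $0<\gamma<1$ and constant payoffs, the model is the globally stable equation of parabolic competition \cite{VS}. For frequency-dependent payoffs, Kitching and Galla \cite{KG} studied a related update rule in three-strategy cyclic games, by linearization and numerical integration. The limit cycles they found occur in games that are not contractive. An advantage to rare strategies is also known to let dominated strategies survive \cite{MV}. We know of no earlier global convergence theorem for contractive games at any $0<\gamma<1$, and of no counterexample.

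We find that the answer depends on the number $m$ of strategies. Convergence is guaranteed for all $0<\gamma<1$ when $m\le3$. When $m\ge5$ it is guaranteed exactly for $\gamma\le1/(m-1)$. The games that show this bound to be sharp have nonlinear payoffs, but pairwise zero-sum games already fail to converge for $\gamma>1/(m-2)$. None of this can be detected by linearization, because the interior equilibrium stays unique and locally stable throughout.

\section*{Model}

A well-mixed population uses $m$ strategies, with frequencies $x=(x_1,\dots,x_m)$ in the simplex $\Delta$. Strategy $j$ earns $f_j(x)$, where $f$ is continuously differentiable on $\Delta$. A pairwise game with matrix $A$ has $f(x)=Ax$, and games played in larger groups have polynomial payoffs.

We use the multi-strategy update rule of \cite{COP}. In the limit of large population and neighborhood sizes, a revising individual adopts strategy $j$ with probability $x_j^\gamma e^{sf_j}/\sum_l e^{sf_l}$. The factor $x_j^\gamma$ is the chance that $x_j$ exceeds the individual's random threshold, and $s>0$ is the strength of selection. The frequencies obey
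\begin{equation}\label{eq:raw}
\dot x_j=\frac{x_j^\gamma e^{sf_j(x)}-x_j\sum_k x_k^\gamma e^{sf_k(x)}}{\sum_l e^{sf_l(x)}} .
\end{equation}
The equation analyzed in \cite{COP} is the expansion of Eq.~\ref{eq:raw} to first order in $s$. We keep the full expression, so selection need not be weak. A positive change of time, which leaves the orbits unchanged, gives
\begin{equation}\label{eq:main}
\dot x=L(x)-x,\qquad L_j(x)=\frac{x_j^\gamma e^{sf_j(x)}}{\sum_k x_k^\gamma e^{sf_k(x)}} .
\end{equation}
This family runs from the logit dynamic at $\gamma=0$ to the imitative logit dynamic at $\gamma=1$ \cite{S10}. \emph{Throughout, $0<\gamma<1$ and every strategy is initially present.}

A game is \emph{contractive} if
\[
(x-y)\cdot\big(f(x)-f(y)\big)\le0\qquad\text{for all }x,y\in\Delta ,
\]
and \emph{strongly contractive} if the left side is at most $-c|x-y|^2$ for some $c>0$. Contractive games include zero-sum games ($A^{\top}=-A$), pairwise games with an interior evolutionarily stable strategy, and congestion games with increasing costs \cite{HS09}. The Donation, Snowdrift and Rock-Paper-Scissors games of \cite{COP} are all contractive.

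\section*{Results}

\subsection{The interior equilibrium}

Fixed points and their local stability behave in the same way for all $m$ and $\gamma$. All proofs are given in Methods.

\begin{proposition*}
In a contractive game, Eq.~\ref{eq:main} has exactly one interior fixed point $x^*$, and it is linearly stable. Every interior solution remains in a compact subset of the interior of $\Delta$.
\end{proposition*}

The fixed point satisfies $x_j^*\propto\exp\big(sf_j(x^*)/(1-\gamma)\big)$. It is therefore the logit quantal response equilibrium \cite{MP} with precision $s/(1-\gamma)$.

\subsection{Global convergence}

Define
\[
V(x)=\sum_j x_j\log\frac{x_j}{L_j(x)},\qquad W(x)=\frac{V(x)}{(x_1x_2\cdots x_m)^{\gamma}} .
\]
Both functions are positive except at $x^*$. At $\gamma=0$, $V$ is the known Lyapunov function of the logit dynamic \cite{H00,HS07}. For $\gamma>0$ it can increase while a rare strategy spreads, and the denominator of $W$ compensates for this.

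\begin{theorem}\label{thm:conv}
Suppose that $m\le3$, or that $\gamma\le1/(m-1)$. Then in every contractive game, and for every $s>0$, all interior solutions of Eq.~\ref{eq:main} converge to $x^*$. If $m\ge3$ and $\gamma\le1/(m-1)$, then $W$ is a strict Lyapunov function and
\[
W(x(t))\le W(x(0))\,e^{-(1-(m-1)\gamma)t}.
\]
\end{theorem}

The rate, measured in the time of Eq.~\ref{eq:main}, does not depend on the game or on the strength of selection.

\subsection{Stable cycles above the critical exponent}

With five or more strategies, the bound in Theorem~\ref{thm:conv} cannot be improved.

\begin{theorem}\label{thm:cycle}
Let $m\ge5$, $1/(m-1)<\gamma<1$ and $s>0$. There is a strongly contractive game with polynomial payoffs for which Eq.~\ref{eq:main} has a hyperbolic attracting periodic orbit in the interior of $\Delta$.
\end{theorem}

Such a population is bistable. It either settles at $x^*$ or, from another open set of initial states, approaches the cycle. Both outcomes persist under $C^1$-small changes of the payoffs.

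The following heuristic explains the threshold and guides the proof. Suppose that one strategy is common and the other $m-1$ are rare. During a quiet period of length $T$, each rare strategy declines by the factor $e^{-T}$, and so does $V$. The rare strategies then recover quickly, one at a time. Each recovery multiplies $V$ by $e^{\gamma T}$, because adoption grows as the $\gamma$th power of frequency. A full round multiplies $V$ by $e^{((m-1)\gamma-1)T}$, and so it can sustain itself when $(m-1)\gamma>1$. The main work is to realize this schedule with contractive payoffs.

\subsection{Pairwise zero-sum games}

Nonlinear payoffs are not needed for convergence to fail.

\begin{theorem}\label{thm:zs}
Let $m\ge4$ and $1/(m-2)<\gamma<1$. There are an antisymmetric $m\times m$ matrix $A$ and a strength of selection $s$ such that, for $f(x)=Ax$, the solutions of Eq.~\ref{eq:main} from a nonempty open set of interior states do not converge.
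\end{theorem}

The game is a weighted Rock-Paper-Scissors game with $m-3$ extra strategies. Each extra strategy is a mixture of Paper and Scissors that carries a small bonus (Eq.~\ref{eq:matrix}). For example, $\gamma=1/2$ guarantees convergence in all zero-sum games with three strategies, but not in all those with five. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Games & Strategies & Always converge & Can fail to converge\\
\midrule
Contractive & $m=2,3$ & all $\gamma$ & never\\
Contractive & $m=4$ & $\gamma\le1/3$ & $\gamma>1/2$\\
Contractive & $m\ge5$ & $\gamma\le1/(m-1)$ & $\gamma>1/(m-1)$\\
Pairwise zero-sum & $m\ge4$ & $\gamma\le1/(m-1)$ & $\gamma>1/(m-2)$\\
\bottomrule
\end{tabular}
\caption{\small\textbf{Convergence of interior solutions for $0<\gamma<1$.} The strength of selection is unrestricted. The first and third rows are complete classifications. The other two leave an interval of exponents undecided.}
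\label{tab}
\end{table}

\section*{Discussion}

Anti-conformity and contractive payoffs both oppose small departures from equilibrium, and yet together they can sustain oscillations. The reason is that any $\gamma>0$ leaves some positive feedback in imitation: a behavior that spreads becomes more visible. Rare behaviors that spread in succession compound this feedback. Three strategies are too few for this to prevent convergence, so phase portraits on the triangle are a poor guide to larger games.

Two gaps remain. We have not decided the case $m=4$ with $1/3<\gamma\le1/2$. Nor have we decided whether pairwise games can oscillate when $1/(m-1)<\gamma\le1/(m-2)$. Our examples are also worst cases. They use steep payoffs or strong selection, and some very rare strategies. In Theorem~\ref{thm:zs} the oscillation that we exhibit is fast, and its amplitude in the frequencies is only of order $1/s$. How often typical games oscillate is a separate question. So is the behavior of finite neighborhoods, and of the alternative, pairwise-comparison update rule in \cite{COP,KG}.

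\section*{Methods}
\setcounter{subsection}{0}

Write $F=sf$ and $r_j=L_j/x_j$, so that $\dot x_j=x_j(r_j-1)$. Let $E=\{v:\sum_jv_j=0\}$ be the tangent space of $\Delta$. Contractivity gives $v\cdot DF\,v\le0$ for $v\in E$. Logarithms and quotients of vectors are taken entrywise. The letters $c,C$ denote positive constants that may change from line to line.

For an interior point $p$, put $S(p)=\diag(p)-pp^\top$. This matrix has range $E$, is positive definite on $E$, and satisfies $S(p)\diag(1/p)v=v$ for $v\in E$. The Jacobian of Eq.~\ref{eq:main} on $E$ is
\begin{equation}\label{eq:jac}
\mathcal J=S(L)\big(DF+\gamma\diag(1/x)\big)-I .
\end{equation}

\subsection{Fixed points and local stability}

Since $F$ is bounded, $L_j\ge cx_j^\gamma$. Hence $\dot x_j>0$ whenever $0<x_j<c^{1/(1-\gamma)}$, and interior solutions stay away from the boundary.

An interior state is fixed exactly when $x_j\propto e^{F_j(x)/(1-\gamma)}$. Such a state exists by Brouwer's theorem. If $x$ and $y$ are two of them, then
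\[
(1-\gamma)(x-y)\cdot(\log x-\log y)=(x-y)\cdot(F(x)-F(y))\le0,
\]
and so $x=y$. At $x^*$ we have $L=x^*$, and Eq.~\ref{eq:jac} gives
\[
\sum_j\frac{v_j(\mathcal Jv)_j}{x_j^*}=v\cdot DF\,v-(1-\gamma)\sum_j\frac{v_j^2}{x_j^*}\qquad(v\in E).
\]
Every eigenvalue therefore has real part at most $-(1-\gamma)$. This proves the Proposition. \qed

\subsection{Proof of global convergence}

Let $\psi(r)=r-1-\log r$ and $\varphi(r)=r\log r-r+1$. Both are positive for $r\ne1$, and
\[
(r-1)\log r=\psi(r)+\varphi(r),\qquad (r-1)^2=r\psi(r)+\varphi(r).
\]
Also $\varphi(r)\ge\psi(r)$ for $r\ge1$, since $\log r\ge1-1/r$. Note that $V=\sum_jx_j\psi(r_j)$.

Differentiate $V$, and use $x=L-\dot x$ and $\sum_j\dot x_j=\sum_j\dot L_j=0$. This gives
\[
\dot V=-\dot x\cdot\log r+\dot x\cdot\frac{d}{dt}\log L
=\dot x\cdot DF\,\dot x+\sum_jx_j\big[\gamma(r_j-1)^2-(r_j-1)\log r_j\big].
\]
By contractivity and the two identities,
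\begin{equation}\label{eq:Vdot}
\dot V\le\sum_jx_j\big[(\gamma r_j-1)\psi(r_j)-(1-\gamma)\varphi(r_j)\big].
\end{equation}

Suppose that $m\ge3$ and $\gamma\le1/(m-1)$, so that $\gamma\le1-\gamma$. Let $R=\sum_jr_j$, and let $r_a$ be the largest ratio. Then $r_a\ge1$, because $\sum_jx_jr_j=1$. For $j\ne a$ we have $r_j\le R-1$. For $j=a$ we have $r_a\le R$ and $(1-\gamma)\varphi(r_a)\ge\gamma\psi(r_a)$. Thus Eq.~\ref{eq:Vdot} implies
\[
\dot V\le\big(\gamma(R-1)-1\big)V-(1-\gamma)\sum_{j\ne a}x_j\varphi(r_j).
\]
The last sum vanishes only if $r_j=1$ for all $j\neq a$, which forces $x=x^*$. Since $\frac{d}{dt}\sum_j\log x_j=R-m$, we obtain
\[
\dot W<\big((m-1)\gamma-1\big)W\le 0\qquad(x\ne x^*).
\]
Solutions stay in compact subsets of the interior, so they converge to $x^*$, and the stated bound follows.

It remains to treat $m\le3$ for all $\gamma<1$. For $m=2$ the equation is scalar, and the Proposition suffices. For $m=3$ we use a Dulac function of product form, as is customary for replicator equations \cite{HSig}. The trace of $S(L)DF$ on $E$ is nonpositive. Also $\sum_jL_j^2/x_j\ge1$, by the Cauchy--Schwarz inequality. Hence
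\[
\operatorname{tr}\mathcal J\le\gamma\sum_j\frac{L_j-L_j^2}{x_j}-(m-1)\le\gamma(R-1)-(m-1).
\]
With $\mathcal D=\prod_jx_j^{-\gamma}$, it follows that
\[
\mathcal D^{-1}\operatorname{div}\big(\mathcal D\,(L-x)\big)=\operatorname{tr}\mathcal J-\gamma(R-m)\le-(1-\gamma)(m-1)<0 .
\]
So there is no interior periodic orbit. By the Poincar\'e--Bendixson theorem every $\omega$-limit set contains the sink $x^*$, and therefore equals $\{x^*\}$. This proves Theorem~\ref{thm:conv}. \qed

\subsection{From a closed curve to a game}

To prove Theorem~\ref{thm:cycle} we choose the orbit first and the game afterwards. We use Kirszbraun's theorem \cite{K}: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant. The idea of applying it to monotone maps is due to Minty \cite{M}.

\begin{lemma*}
Let $x(t)$ be a smooth periodic parametrization of an embedded closed curve $\mathcal O$ in the interior of $\Delta$, with $\dot x\neq0$ and $L:=x+\dot x>0$. Put $F=\log L-\gamma\log x$ on $\mathcal O$. Suppose that $(x-y)\cdot(F(x)-F(y))\le-c|x-y|^2$ on $\mathcal O$. Then $\mathcal O$ is a hyperbolic attracting orbit of Eq.~\ref{eq:main} for some smooth, strongly contractive game.
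\end{lemma*}

\begin{proof}
Adding the same function to all payoffs changes neither the dynamics nor contractivity, so we may take $F$ to have values in $E$. Any extension of $F$ has $x(t)$ as a solution.

At each point of $\mathcal O$, give $E$ the inner product $\sum_jv_jv_j'/L_j$. Let $\Pi$ be the orthogonal projection with kernel $\mathbb R\dot x$. Define $P:E\to E$ by $v'\cdot Pv=\sum_j(\Pi v')_j(\Pi v)_j/L_j$. Then $P$ is positive semidefinite with kernel $\mathbb R\dot x$, and $S(L)P=\Pi$. Near $\mathcal O$ set
\[
F_\Lambda(x)=F(\pi x)-\Lambda P(\pi x)(x-\pi x),
\]
where $\pi$ is the Euclidean nearest-point projection onto $\mathcal O$.

Along $\mathcal O$ we have $DF_\Lambda=DF_0-\Lambda P$ and $\dot x\cdot DF_0\,\dot x<0$. Hence $DF_\Lambda$ is negative definite for large $\Lambda$. By Eq.~\ref{eq:jac}, the term in $\Lambda$ adds $-\Lambda\Pi$ to the Jacobian, and $\Pi$ is the identity modulo $\dot x$. So it shifts all nontrivial Floquet exponents by $-\Lambda$. Fix $\Lambda$ large enough that $DF_\Lambda$ is negative definite along $\mathcal O$ and the orbit is hyperbolic and attracting.

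The map $F_\Lambda$ is strongly contractive on a thin neighborhood $\mathcal N$ of $\mathcal O$. For nearby pairs of points this follows from the derivative, and for other pairs from the hypothesis and continuity. Thus, for small $\delta>0$, the map $x\mapsto x+\delta F_\Lambda(x)$ has Lipschitz constant less than $1$ on $\mathcal N$. Extending it by Kirszbraun's theorem gives a Lipschitz, strongly contractive extension of $F_\Lambda$ to the affine hull of $\Delta$.

The mollifications of this extension are strongly contractive with the same constant, and they converge to $F_\Lambda$ in $C^1$ near $\mathcal O$. Use a fixed cutoff function to restore $F_\Lambda$ on a smaller neighborhood of $\mathcal O$. For a fine enough mollification this change is $C^1$-small, and so it preserves strong contractivity.
\end{proof}

\subsection{Construction of the cycle}

Let $n=m-1\ge4$ and $n\gamma>1$. We will construct smooth positive functions $y,\lambda$ with values in $\mathbb R^n$, and a smooth scalar $\tau>0$, on a circle with coordinate $\sigma$. With $g=\gamma\log y-\log\lambda$, they will satisfy
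\begin{equation}\label{eq:goal}
y'=\tau(\lambda-y),\qquad
\big(y(\sigma)-y(\tilde\sigma)\big)\cdot\big(g(\sigma)-g(\tilde\sigma)\big)\ge c\operatorname{dist}(\sigma,\tilde\sigma)^2 .
\end{equation}

This is enough. Define time by $dt=\tau\,d\sigma$, and for small $\delta$ put
\[
x=\Big(\delta y,\;1-\delta\sum_jy_j\Big),\qquad L=x+\dot x=\Big(\delta\lambda,\;1-\delta\sum_j\lambda_j\Big).
\]
Then $F_j=-g_j+\text{const}$ for $j\le n$, and $F_m=O(\delta)$ in $C^1$. The product of the increments of $x$ and $F$ is at most $(-c\delta+C\delta^2)\operatorname{dist}(\sigma,\tilde\sigma)^2$. So the curve is embedded and the Lemma applies. Strong contractivity and hyperbolic attracting orbits persist under $C^1$ approximation by polynomials, and Theorem~\ref{thm:cycle} follows with $f=F/s$.

We obtain $y$ by rounding a polygon $X$. The function $g$ will be close to a large multiple of a function $G$ on the polygon, where $G_j$ represents the payoff deficit of the rare strategy $j$.

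\paragraph{Step 1: the polygon.}
Let $\eps>0$ be small, let $e_1,\dots,e_n$ be the unit vectors, and put $D=(1,\dots,1)+\eps e_{n-1}$. The vertices are
\[
X^{-1}=\eps D,\qquad X^0=X^{-1}+\eps e_{n-1},\qquad X^i=X^{i-1}+e_i\quad(1\le i\le n).
\]
For $0\le i\le n$, \emph{edge} $i$ is the closed segment from $X^{i-1}$ to $X^i$. Its direction is $j(0)=n-1$, or $j(i)=i$ for $i\ge1$. The \emph{return} is the segment from $X^n=(1+\eps)D$ back to $X^{-1}$, and we do not count it as an edge. We call $X^{-1}$ and $X^n$ the \emph{ends}, and the other vertices \emph{inner}.

Define the value $G^i$ at $X^i$ as follows. Set $G_j^i=0$ if an edge of direction $j$ contains $X^i$. Otherwise set
\[
G^i_j=\begin{cases}\eps^2&i=-1\\ \eps n^i&0\le i\le n-1\\ 3&i=n\end{cases}\quad(j<n),
\qquad
G^i_n=\begin{cases}2&i=-1\\1&0\le i\le n-2.\end{cases}
\]
Interpolate linearly along the edges. On the return, where $X=(\eps+u)D$ with $0\le u\le1$, set
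\[
G_j=(1-u)G_j^{-1}+3u^2+\eps u(1-u)\quad(j<n),\qquad G_n=(1-u)\big(2+3(n-1)u\big).
\]
On the return, $G_{n-1}$ has a simple zero at $u=0$ and $G_n$ has a simple zero at $u=1$.

Parametrize the return by $X'=-X$. Parametrize edge $i$ at constant speed $\rho_i$, and write $X'=d_i=\rho_ie_{j(i)}$ and $G'=w_i$ there. Take $\rho_0=1$, and let $\rho_{i+1}/\rho_i$ equal $1/n$ for $i=0$, $1/n^2$ for $1\le i\le n-2$, and $1/3$ for $i=n-1$. These ratios are chosen so that
\begin{equation}\label{eq:match}
-(w_i)_{j(i+1)}=(w_{i+1})_{j(i)}=:a_i>0\qquad(0\le i\le n-1).
\end{equation}
For two points of the polygon, let $\Phi$ be the scalar product of the increments of $X$ and $G$ between them. We claim that for small $\eps$:
\begin{itemize}
\item[(P1)] $G_j\ge0$, with equality exactly on the edges of direction $j$. In particular $d_i\cdot w_i=0$.
\item[(P2)] $\Phi>0$ for distinct points that do not share an edge, and $X'\cdot G'>0$ on the closed return.
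\item[(P3)] At each vertex, the one-sided derivatives $(d,w)$ and $(\tilde d,\tilde w)$ of $(X,G)$ satisfy $d\cdot\tilde w+\tilde d\cdot w>0$.
\end{itemize}

Property (P1) is read from the definition. It uses $n\ge4$, which puts at least two edges between the two edges of direction $n-1$.

For (P2), first take vertices $X^i,X^l$ with $i\le l-2$. If $l=1$, then $\Phi=(n-1)\eps^2$. If $2\le l\le n-1$, then coordinate $l-1$ increases by $1$, coordinate $n$ does not move, and the coordinates increase by at most $n$ in total. Hence $\Phi\ge\eps n^l-n\cdot\eps n^{l-2}>0$. If $l=n$, then $\Phi\ge3-2-O(\eps)>0$. Since $d_i\cdot w_i=0$, $\Phi$ is affine in a point that moves along an edge. This proves (P2) for pairs of points on edges.

On the return, $D\cdot dG/du=3n-5+O(\eps)>0$. This gives $X'\cdot G'>0$ and settles pairs of points on the return. Between the point $u$ of the return and the inner vertex $X^i$, $\Phi$ is a polynomial in $u$. As $\eps\to0$ it converges in $C^1$ to
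\[
u+(3n-5-3i)u^2\quad(0\le i\le n-2),\qquad 2u(1-u)\quad(i=n-1).
\]
These limits are positive on $(0,1)$, and their zeros at the endpoints are simple. We have already shown that $\Phi\ge0$ at $u=0$ and $u=1$. So $\Phi>0$ on $(0,1)$ for small $\eps$, and interpolation along edges completes (P2).

At an inner vertex, the expression in (P3) equals $a_i(\rho_i-\rho_{i+1})>0$. At the ends, it is a positive multiple of the inward derivative of the polynomial above, taken at $u=0$ for $i=0$ and at $u=1$ for $i=n-1$. Both derivatives are positive.

\paragraph{Step 2: the speed along the edges.}
This is the only step that uses $n\gamma>1$. We construct a smooth function $\kappa$ on the circle with three properties. It is negative on the open return, and positive on the edges except at the ends. On the return it equals $-G_{n-1}$ near $X^{-1}$, and $-G_n$ near $X^n$. On each closed edge $i$ it satisfies
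\begin{equation}\label{eq:speed}
\rho_i\kappa'<\gamma\rho_i^2\,\frac{\kappa}{X_{j(i)}}-X\cdot w_i .
\end{equation}

First consider the continuous solution of the corresponding equality that starts from $0$ at $X^{-1}$. Put $k=\rho_i\kappa$, $z=X_{j(i)}$ and $U=X\cdot G$. On edge $i$ the function $U$ is affine with $U'=X\cdot w_i$, and the equality reads
\[
d(kz^{-\gamma})=-z^{-\gamma}\,dU .
\]
At an inner vertex $k$ is multiplied by $\rho_{i+1}/\rho_i$, which does not depend on $\eps$.

Along edge $0$, $U$ falls by $\eps+O(\eps^2)$. So $k$ becomes positive and finishes above $\eps/2$. Along edge $i\ge1$, $z$ runs over an interval of length $1$ that starts below $3\eps$, and $\int z^{-\gamma}dz\le1/(1-\gamma)$. The change in $U$ is $O(\eps)$ if $i<n$, and $O(1)$ if $i=n$. As $\eps\to0$ we have $\eps=o(\eps^{1-i\gamma})$ and, because $n\gamma>1$, also $1=o(\eps^{1-n\gamma})$. Induction on $i$ now gives
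\[
kz^{-\gamma}\ge c\,\eps^{1-i\gamma}\quad\text{throughout edge }i\qquad(1\le i\le n),
\]
with $c$ independent of $\eps$. The solution is thus positive after its start, up to and including $X^n$. Fix $\eps$ from now on.

At the ends, continue $-G_{n-1}$ and $-G_n$ smoothly from the return onto the adjacent edges. These two germs satisfy Eq.~\ref{eq:speed}, which at an end is exactly (P3). Write Eq.~\ref{eq:speed} as $\kappa'<\mathsf A\kappa+\mathsf B$. Replace $\mathsf A$ and $\mathsf B$ by smaller smooth functions that are uniformly close to them outside tiny neighborhoods of the inner vertices. The germs still satisfy the strict inequality, and the solution $\hat\kappa$ of the new equality is still positive after its start. The strict inequality holds for $\kappa=\hat\kappa-\chi\exp\int\mathsf A$ whenever $\chi'>0$. Choose $\chi$ to produce the two germs, and keep it close to $0$ until just before the final one. Then $\kappa$ is positive between the ends. Extend it negatively over the rest of the return.

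\paragraph{Step 3: rounding.}
Choose three $\mathbb R^n$-valued functions on the circle.
\begin{itemize}
\item $\Gamma$ equals $G$ on the edges, continues affinely a little beyond both ends, and is smooth on the return.
\item $\nu$ is smooth, satisfies $G=\Gamma-\kappa\nu$ on the return, and has $\nu_{j(i)}=1$ near edge $i$. This is possible because $\kappa$ has simple zeros at the ends, with the germs prescribed in Step 2.
\item $Z$ is smooth and positive, with $Z_{j(i)}=\rho_i$ near edge $i$.
\end{itemize}
Let $\sigma_i$ be the parameter of the inner vertex $X^i$. Let $\zeta_i$ be a cutoff with small support that equals $1$ near $\sigma_i$. For large $H$, the function
\[
\Gamma^H=\Gamma+\sum_{i=0}^{n-1}\zeta_i\,\frac{\log\big(1+e^{-a_iH|\sigma-\sigma_i|}\big)}{a_iH}\,(w_{i+1}-w_i)
\]
is smooth. Define $\Omega>0$, $\tau$ and $\lambda$ by
\[
\Omega+\log\Omega=H\kappa,\qquad\tau=\frac1{1+\Omega},\qquad\lambda_j=Z_j\,\Omega^{\nu_j}e^{-H\Gamma^H_j}.
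\]
Let $y$ be the unique periodic solution of $y'=\tau(\lambda-y)$, which is positive.

Write $\kappa^+=\max(\kappa,0)$. As $H\to\infty$, we have $\Omega/H\to\kappa^+$ and $H^{-1}\log\Omega\to\min(\kappa,0)$ uniformly. Hence $-H^{-1}\log\lambda\to G$ uniformly. We also have
\begin{equation}\label{eq:omega}
(\log\Omega)'=H\tau\kappa',\qquad 1-\tau=H\tau\big(\kappa^++o(1)\big),\qquad H\tau\ge c,\qquad|\log\Omega|\le C(H\tau+\log H).
\end{equation}
For the last bound, note that $\tau>1/2$ when $\Omega<1$.

Near the union of the edges, put $\ell_i=(1+e^{-a_iH(\sigma-\sigma_i)})^{-1}$ for $0\le i<n$, with $\ell_{-1}=1$ and $\ell_n=0$. The functions $p_i=\ell_{i-1}-\ell_i$ sum to $1$. They are nonnegative up to $O(e^{-cH})$, and $p_i$ is exponentially small away from edge $i$. By Eq.~\ref{eq:match}, $\exp(-H\Gamma^H_{j(i)})=p_i+O(e^{-cH})$ near edge $i$. By (P1), $\lambda_j$ is exponentially small away from the edges of direction $j$. So near the edges, up to errors $O(e^{-cH})$,
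\begin{equation}\label{eq:derivs}
\begin{split}
y'&=(1-\tau)\sum_ip_id_i-\tau y,\\
g'&=H\sum_ip_iw_i-H\tau\kappa'\nu+\gamma\,y'/y-Z'/Z-\nu'\log\Omega .
\end{split}
\end{equation}
The coefficients $\tau$ and $\tau\lambda$ are bounded. They tend to $0$ and $d_i$ inside edge $i$, and to $1$ and $0$ inside the return. Therefore $y\to X$ and $g/H\to G$ uniformly. On compact subsets of the open return, the derivatives converge as well.

\paragraph{Step 4: contractivity along the curve.}
A bar will denote the average over an arc $I$, or the value at $I$ if $I$ is a point. We claim that, for large $H$, $\overline{y'}\cdot\overline{g'}>0$ for every point and every arc with distinct endpoints. By compactness this gives Eq.~\ref{eq:goal}.

Suppose that the claim fails for a sequence of arcs $I$ with $H\to\infty$. Pass to a subsequence along which the endpoints converge. By (P2), their limits coincide or share an edge. Replacing $I$ by its complement if necessary, we may assume that $I$ converges to a point or to a subinterval of an edge. It cannot converge to a point of the open return, where $X'\cdot G'>0$. So its limit lies in some edge $i$.

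Put $b=\tau+|p_{i-1}|+|p_{i+1}|$, omitting any term whose index is out of range. On $I$, Eqs.~\ref{eq:omega} and~\ref{eq:derivs} give
\[
|y'-d_i|\le Cb,\qquad|g'-Hw_i|\le C(Hb+\log H).
\]
For $j=j(i)$ we have $\nu_j=1$, $Z_j'=0$ and $y_j'=\rho_i(1-\tau)+O(b)$ on $I$. Also $H\tau p_{i\pm1}=O(b)$, because $H\tau$ is bounded near the inner vertices. Consequently
\[
d_i\cdot g'+Hw_i\cdot y'
=H\sum_{l=i\pm1}p_l\,(d_i\cdot w_l+d_l\cdot w_i)
+H\tau\Big[\gamma\rho_i^2\frac{\kappa^+}{X_j}-\rho_i\kappa'-X\cdot w_i\Big]+o(Hb).
\]
By (P3) and Eq.~\ref{eq:speed}, this is at least $cHb$. Since $d_i\cdot w_i=0$,
\[
\overline{y'}\cdot\overline{g'}
=\overline{d_i\cdot g'+Hw_i\cdot y'}+\big(\overline{y'}-d_i\big)\cdot\big(\overline{g'}-Hw_i\big)
\ge H\bar b\,\Big(c-C\bar b-C\frac{\log H}{H}\Big).
\]
So $\bar b$ must stay bounded away from $0$. But $b$ is bounded, and it tends to $0$ locally uniformly inside edge $i$. Hence $I$ shrinks to a vertex of that edge.

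Let $(\tilde d,\tilde w)$ be the derivative of $(X,G)$ on the other side of this vertex. At an end, $\tilde d=-X$ and $\tilde w=w_i-\kappa'\nu$. Along a subsequence $\bar b\to\theta\in(0,1]$, and Eq.~\ref{eq:derivs} gives
\[
\big(\overline{y'},\,\overline{g'}/H\big)\to(1-\theta)(d_i,w_i)+\theta(\tilde d,\tilde w).
\]
Therefore
\[
H^{-1}\,\overline{y'}\cdot\overline{g'}\to\theta(1-\theta)\,(d_i\cdot\tilde w+\tilde d\cdot w_i)+\theta^2\,\tilde d\cdot\tilde w .
\]
At an end this is positive by (P2) and (P3). At an inner vertex, the argument of the previous paragraph also applies to the other edge, and shows that $\theta<1$. The limit is then positive by (P3). This contradiction proves Eq.~\ref{eq:goal} and Theorem~\ref{thm:cycle}. \qed

\subsection{Oscillations in zero-sum games}

\paragraph{The game.}
Let $n=m-1\ge3$ and $\gamma>1/(n-1)$, and label the strategies $0,\dots,n$. We will choose $\eta$ small, then $\eps$ small, and then $s$ large. For $1\le j\le n$ put
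\[
\theta_j=\frac{j-1}{n-1},\qquad v_j=(1-\theta_j,\theta_j),\qquad b_j=\frac{\eta}{\eps}\,\theta_j(1-\theta_j).
\]
Put $v_0=-\eps(1,1)$ and $b_0=0$. With $J$ the rotation of the plane by a right angle, define the antisymmetric matrix
\begin{equation}\label{eq:matrix}
A_{ij}=v_i\cdot Jv_j+\frac{b_i-b_j}{s}.
\end{equation}
The first term is a disc game in the sense of \cite{B}.

Let $q=sJ\sum_jx_jv_j$ and $h(x,q)=\log\sum_jx_j^\gamma e^{v_j\cdot q+b_j}$. Then $L_j=x_j^\gamma e^{v_j\cdot q+b_j-h}$, and
\begin{equation}\label{eq:fastslow}
\dot x=L-x,\qquad\dot q=sJ\nabla_qh-q .
\end{equation}
We treat $x$ and $q$ as independent variables. The relation $q=sJ\sum_jx_jv_j$ is preserved by Eq.~\ref{eq:fastslow}, and we impose it at the end. Since $v_j\cdot q=h-b_j+\gamma\log r_j+(1-\gamma)\log L_j$,
\begin{equation}\label{eq:hdot}
\dot h=\gamma\sum_jL_j\psi(r_j)-h+b\cdot L-(1-\gamma)\sum_jL_j\log L_j .
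\end{equation}
This expression does not involve $s$.

The origin is interior to the convex hull of the $v_j$, so $h$ is strictly convex in $q$ and tends to infinity with $|q|$. For fixed $x$, each level curve above the minimum is a periodic orbit of $dq/d\xi=J\nabla_qh$. Write $\av{\cdot}$ for the time average over this orbit, which is a smooth function of $(x,h)$. Since the orbit closes,
\begin{equation}\label{eq:balance}
\sum_j\av{L_j}v_j=0,\qquad\text{and hence}\qquad\sum_{j\ge1}\av{L_j}=\frac{2\eps}{1+2\eps},\qquad0\le\av{b\cdot L}\le\eta .
\end{equation}

\paragraph{Averages for small $\eps$.}
Put $z_j=x_j/(2\eps)$ for $j\ge1$, and $Q=-\eps q$. The following limits as $\eps\to0$ are uniform for $(z,h)$ in compact subsets of $\{z>0,\ h>\eta\}$. In the variable $Q$, the convex level curve converges to the boundary of the polygon
\[
Q_1+Q_2\le h,\qquad v_j\cdot Q\ge\eta\,\theta_j(1-\theta_j)\quad(1\le j\le n).
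\]
Number its sides $0,1,\dots,n$ in this order. For $1\le j<n$, sides $j$ and $j+1$ meet at $\eta\big(\theta_j\theta_{j+1},(1-\theta_j)(1-\theta_{j+1})\big)$. So side $j\ge1$ has length $|v_j|\,l_j$, where
\[
l_1=l_n=h-\eta\,\frac{n-2}{n-1},\qquad l_j=\frac{2\eta}{n-1}\quad(1<j<n),\qquad\sum_{j\ge1}l_j=2h .
\]

Arclength on the curve is $\eps\,|\sum_jL_jv_j|\,d\xi$. We have $L_0=e^{Q_1+Q_2-h}+o(1)$, and for $j\ge1$, $L_j$ is exponentially small in $1/\eps$ away from side $j$. Thus the density of $\eps L_j\,d\xi$ with respect to arclength tends to $1/|v_j|$ inside side $j$, and to $0$ inside the other sides. The density is also bounded near the corners. Indeed, near a corner the two adjacent strategies carry all of $L$ up to exponentially small terms, and the directions of their vectors are fixed and linearly independent. It follows that $\eps\oint L_j\,d\xi\to l_j$. Moreover $L_j\to1-e^{Q_1+Q_2-h}$ inside side $j$. Let $\alpha_j\in(0,1)$ be the mean of this function over side $j$. Normalizing by Eq.~\ref{eq:balance}, we get
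\[
\av{L_j}=\eps\big(l_j/h+o(1)\big),\qquad\av{L_j^2}=\big(\alpha_j+o(1)\big)\av{L_j}\qquad(j\ge1).
\]

Now average Eq.~\ref{eq:hdot}. The term $L_0\psi(r_0)$ and the last sum contribute $o(1)$, because $\av{L_0}\to1$ and $x_0\to1$. For $j\ge1$ we have $\av{L_j\psi(r_j)}=\av{L_j^2}/x_j+o(1)$. With $R_j=l_j/(2hz_j)$, we obtain
\begin{equation}\label{eq:avg}
\av{\dot z_j/z_j}=R_j-1+o(1),\qquad\av{\dot h}=\gamma\sum_{j\ge1}\alpha_jR_j-h+\av{b\cdot L}+o(1).
\end{equation}

\paragraph{A trapping region.}
Choose $\beta$ with $1/(n-1)<\beta<\min\{\gamma,1/(n-2)\}$. Put $\beta_1=\beta_n=\beta/2$, and $\beta_j=\beta$ for $1<j<n$. Then $\sum_j\beta_j>1$. As $h\to0$ and $\eta/h\to0$, the ratio $\alpha_j/h$ tends to $1/2$ for $j=1,n$ and to $1$ otherwise. So there is $a\in(0,1/2)$, independent of $\eta$, such that
\begin{equation}\label{eq:alpha}
\gamma\alpha_j/h\ge\beta_j\qquad\text{whenever }\eta/a\le h\le a .
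\end{equation}
Let $K=4n$, $\mu_1=\mu_n=1/5$, and $\mu_j=\eta/(2(n-1)K)$ for $1<j<n$. Define the compact set
\[
\mathcal R=\Big\{(z,h):\ \mu_j\le z_j\le1,\quad a\prod_jz_j^{\beta_j}\le h\le K\Big\}.
\]
On $\mathcal R$ we have $h\ge c\,\eta^{\beta(n-2)}$, with $c$ independent of $\eta$. Since $\beta(n-2)<1$, we can fix $\eta$ so small that $h\ge\eta/a$ on $\mathcal R$. For small $\eps$, the averaged field then points strictly inward on every face:
\begin{itemize}
\item If $z_j=\mu_j$, then $R_j\ge5/4$. If $z_j=1$, then $R_j\le1/2$.
\item If $h=K$, then every $R_j\le5/2$, and so $\av{\dot h}\le5n/2-4n+\eta+o(1)<0$.
\item If $h=a\prod_jz_j^{\beta_j}$, then $h\le a$, and Eqs.~\ref{eq:avg} and~\ref{eq:alpha} give
\[
\Big\langle\frac{d}{dt}\Big(\log h-\sum_j\beta_j\log z_j\Big)\Big\rangle
\ge\sum_j\Big(\frac{\gamma\alpha_j}{h}-\beta_j\Big)R_j+\sum_j\beta_j-1+o(1)>0 .
\]
\end{itemize}
Fix such an $\eps$.

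\paragraph{Return to the exact dynamics.}
We use the usual first-order correction from averaging theory \cite{SVM}. Write each constraint of $\mathcal R$ as $B(x,h)\ge0$. Its derivative $\dot B$ is a smooth function of $(x,q)$ that does not depend on $s$. Over a compact neighborhood of $\mathcal R$, let $u_B(x,q)$ be the solution of
\[
J\nabla_qh\cdot\nabla_qu_B=\av{\dot B}-\dot B,\qquad\av{u_B}=0 .
\]
It exists and is smooth, because the right side has mean zero on each level curve. Along Eq.~\ref{eq:fastslow},
\[
\frac{d}{dt}\big(B+u_B/s\big)=\av{\dot B}+O(1/s).
\]
For large $s$, the inequalities $B+u_B/s\ge0$ therefore define a compact, forward invariant set $\mathcal R_s$ of pairs $(x,q)$. On this set $|\dot q|\ge cs-C>0$, so no solution in it converges.

It remains to find states of the original system in $\mathcal R_s$. Let $x^\circ=\av{L}$, evaluated at any point of $\mathcal R$ with $h=1$. Then $\sum_jx_j^\circ v_j=0$, and $z_j^\circ=l_j/2+o(1)$ lies in $(\mu_j,1)$ provided $\eps$ was chosen small enough. Choose $q^\circ$ with $h(x^\circ,q^\circ)=1$. All the constraints of $\mathcal R$ are strict at this point. The $v_j$ affinely span the plane, so there is $x=x^\circ+O(1/s)$ in $\Delta$ with $sJ\sum_jx_jv_j=q^\circ$. For large $s$, the pair $(x,q^\circ)$ is interior to $\mathcal R_s$, and so is the pair determined by any state close enough to $x$. Since $q$ is a linear function of the state, none of the corresponding solutions of Eq.~\ref{eq:main} converges. This proves Theorem~\ref{thm:zs}. \qed

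\end{document}
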